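# Precision Can Replace Heads in One-Layer Attention with a Linear Readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** The head complexity $H^\ast(f)$ of a Boolean function is the least number of heads with which a one-layer, attention-only transformer with a linear readout represents $f$ in exact real arithmetic. We study how this number changes at precision $p$, meaning that no head's contribution exceeds $2^p$ times the decision margin. We give a polynomial-time computable function on $n$ bits with $H^\ast(f)=2$ that needs more than $n^{\gamma}$ heads even at precision $2^{n^{\gamma}}$, where $\gamma>0$ is a small absolute constant. This cannot happen for one-head functions, and any constant number of heads can be replaced by polynomially many heads of polynomial precision. We also give explicit functions with polylogarithmic head complexity that need superpolynomially many heads at every polynomial precision. Both lower bounds allow arbitrary width and arbitrary real attention logits. Exact head complexity can therefore greatly understate the number of heads needed for a numerically stable computation.

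**Keywords:** multi-head attention, expressivity, head complexity, numerical precision.

## 1 Introduction

When a trained transformer spreads a computation over many heads, one would like to know whether the architecture forced it to. Viswanathan, Dimitrov, Rocca and Sirikonda [1] propose head complexity as a reference point for this question. They show that a one-layer score is a sum of linear-fractional functions, one per head, and ask which notion of Boolean complexity the resulting measure captures.

Their definition permits arbitrarily delicate cancellation. This would be harmless if a few extra heads could always remove the need for it. Threshold gates behave well in this respect: polynomially many bits per weight always suffice, with no extra gates [6].

**Related work.** Head counts are known exactly for symmetric functions [1, 3] and up to a polynomial factor for almost all functions [2]. Rajaraman, Sundaram and Tesfaye [2] also prove that an $H$-head function has an $H$-head realization with rational weights of $2^{O(Hn\log(H+1))}$ bits. Precision beyond an exponential level therefore saves no heads. At low precision, communication arguments bound the product of head count, width and precision from below [4, 5], but these bounds are at most linear in the input length. Neither line of work settles what happens between polynomial and exponential precision. Appendix A gives further comparisons and credits the ideas we use.

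We ask:

> If few heads represent $f$ exactly, can moderately many heads represent $f$ at moderate precision?

For one attention layer with a linear readout, the answer is no, already for two heads.

## 2 Research Result

**Setup.** We use the model of [1]: one softmax attention layer on $n$ bit tokens, with additive positional embeddings, unrestricted width, and a linear readout at a query token. By [1, Theorem 1], every $H$-head score has the form

$$
S(\mathbf x)=c+\sum_{h=1}^H\phi_h(\mathbf x),\qquad \phi_h=\frac{N_h}{D_h},\tag{1}
$$

where $N_h,D_h$ are affine and $D_h>0$ on $\{0,1\}^n$. The $\phi_h$ are called *atoms*. Conversely, $H$ heads realize every such expression whose denominators have strictly positive slopes. The head complexity $H^\ast(f)$ is the least $H$ for which some score is positive exactly on $f^{-1}(1)$.

**Definition 1 (Precision).** A score represents $f$ *with precision $p\ge1$* if $|c|\le2^p$, every $|\phi_h|\le 2^p$ on the cube, and

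$$
S(\mathbf x)\ge1\ \text{ when } f(\mathbf x)=1,\qquad S(\mathbf x)\le-1\ \text{ when } f(\mathbf x)=0 .
$$

Let $H_p(f)$ be the least number of heads in such a score.

Up to an additive $O(\log(H+1))$, this counts the fixed-point bits needed to store the heads' contributions so that no rounding error can change a decision. The logits and the arithmetic inside each head remain unrestricted. The quantity $H_p(f)$ is nonincreasing in $p$ and eventually equals $H^\ast(f)$.

Our lower bounds use only the form (1) and positivity of the denominators. They therefore also hold for the joint token–position embeddings of [2].

**Proposition 1 (Limits on a separation).** *Let $f$ have $n\ge2$ inputs.*

1. *If $H^\ast(f)\le1$, then $H_p(f)\le1$ for some $p=O(n\log n)$.*
2. *If $H^\ast(f)=H\ge1$, then $H_p(f)\le n^{O(H)}$ for some $p=n^{O(H)}$.*

Appendix B.1 gives the proof.

### 2.1 Two Heads Against Polynomially Many

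Our first function tests whether the product of two numbers exceeds a third. The numbers are written in a sparse positional system.

For $e=u+v\sqrt2\in\mathbb Z[\sqrt2]$, write $\bar e=u-v\sqrt2$. Given a large integer $m$, define

$$
E=\{e\in\mathbb Z[\sqrt2]:\ 1\le e\le2^{12m},\ |e\bar e|\le m^{24}\},\qquad E^+=E\cup(E+E).
$$

Put $q=2^{13m}$ and assign to $e=u+v\sqrt2$ the place value

$$
\omega(e)=2^{\,qu+\lfloor q\sqrt2\rfloor v}.
$$

Then $\omega(e+e')=\omega(e)\omega(e')$. For $e\in E^+$, the number $\log_2\omega(e)$ is a positive integer within $q/2$ of $qe$.

A *numeral* $\mathbf a$ has one block $\mathbf a_e$ of $Q=2m^4|E|$ bits for each $e\in E^+$. Its digit at $e$ is $|\mathbf a_e|-Q/2$, where $|\cdot|$ is Hamming weight. Define

$$
\operatorname{val}(\mathbf a)=\sum_{e\in E^+}\bigl(|\mathbf a_e|-Q/2\bigr)\,\omega(e),
$$

$$
f_m(\mathbf a,\mathbf b,\mathbf c)=1\iff \operatorname{val}(\mathbf a)\operatorname{val}(\mathbf b)>\operatorname{val}(\mathbf c).
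$$

Lemma 3 shows that $|E|=O(m^{25})$, so $f_m$ has $n=O(m^{79})$ inputs. Evaluating $f_m$ means finding the sign of a sum of polynomially many signed powers of two with exponents given in binary. This takes polynomial time.

**Theorem 1 (Two heads against polynomially many).** *For all sufficiently large $m$,*

$$
H^\ast(f_m)=2\qquad\text{and}\qquad H_p(f_m)>m\quad\text{for every }p\le2^m .
$$

*In particular, for an absolute constant $\gamma>0$, every representation of $f_m$ with at most $n^\gamma$ heads needs precision greater than $2^{n^\gamma}$.*

By Proposition 1, the number two cannot be lowered, and the lower bound on heads cannot be made superpolynomial for a two-head function.

#### 2.1.1 Why the separation holds

Fix $\mathbf a$. Increase one digit of $\mathbf b$ and make the matching change to $\mathbf c$. This move preserves $\operatorname{val}(\mathbf a)\operatorname{val}(\mathbf b)-\operatorname{val}(\mathbf c)$.

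A model with few heads is the sign of a low-degree polynomial in few affine forms. We show that some linear combination of these forms is nearly unaffected by all such moves, yet responds strongly to a low digit of $\mathbf c$. Let $t_e$ be its response to digit $e$ of $\mathbf c$.

For a well-chosen $\mathbf a$, the matrices $(t_{e+(j-i)\Delta})_{j,i}$ along suitable arithmetic progressions in $E$ must be close to singular. This prevents $\log|t_e|$ from having a concave peak. The set $E$ contains enough progressions to carry the resulting growth across an exponentially long range of exponents. So $t_e$ becomes doubly exponentially large, which few forms of limited precision cannot achieve. Appendix B.2 gives the proof.

### 2.2 Superpolynomial Savings in Heads

Our second function is the sign of a floating-point inner product. Fix integers $1\le t\le\ell$ and put $w=t\ell$.

A *word* consists of an integer mantissa $\mu\in[-2^w,2^w)$, written in two's complement, and bits $y_{i,a}$ for $0\le i<t$ and $0\le a<2^\ell$. Its value is

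$$
\mu\prod_{i=0}^{t-1}\ \sum_{a=0}^{2^\ell-1}2^{\,a2^{\ell i}}y_{i,a}.\tag{2}
$$

Setting one bit for each $i$ produces $\mu2^e$ for any desired integer $0\le e<2^w$. The function $g_{t,\ell}$ takes $2w$ words, with values $u_1,\dots,u_w,v_1,\dots,v_w$, and equals $1$ exactly when $\sum_ju_jv_j>0$. It has $n=2w(w+1+t2^\ell)$ inputs.

**Theorem 2 (Head–precision tradeoff).** *There is an absolute constant $\eta>0$ such that, for all sufficiently large $\ell$ and all $1\le t\le\ell$:*

1. *$H^\ast(g_{t,\ell})\le H_p(g_{t,\ell})\le\ell\,2^{O(t)}$ for some $p=2^{O(t\ell)}$.*
2. *$p\cdot H_p(g_{t,\ell})\ge2^{\eta t\ell}/n^3$ for every $p\ge1$.*

**Upper bound.** Each term $u_jv_j$ is a product of $2t+2$ linear forms. Polarization and partial fractions approximate such a product with $2^{O(t)}$ atoms.

**Lower bound.** A score of limited precision is close to a low-rank matrix whose rows encode $(u_j)$ and whose columns encode $(v_j)$. We show that any low-rank matrix with these signs has entries of enormously different sizes. Appendix B.3 gives the proof.

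For large $\ell$ we have $2^\ell\le n\le4^\ell$. Taking $t$ constant, $t=\lceil\log_2\ell\rceil$, or $t=\ell$ gives the following.

**Corollary 1.** *In the one-layer, linear-readout model, each row below is attained by an explicit family of functions.*

| Exact head complexity | Lower bound for every $p\ge1$ |
|---|---|
| $O_C(\log n)$, for any fixed $C$ | $p\,H_p\ge n^{C}$ |
| $(\log n)^{O(1)}$ | $p\,H_p\ge n^{\Omega(\log\log n)}$ |
| $n^{O(1)}$ | $p\,H_p\ge n^{\Omega(\log n)}$ |

*In particular, polynomially many exact heads represent strictly more function families than polynomially many heads of polynomial precision.*

## 3 Meta-Analysis

### 3.1 Significance of result

The question of how many heads a computation requires has no answer that is independent of precision, even approximately. By Theorem 1, a model can be forced to distribute a computation over $n^{\Omega(1)}$ heads although two exact heads suffice.

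The results also constrain the search in [1] for an invariant characterizing $H^\ast$. By Corollary 1, no single invariant can characterize both the exact and the polynomial-precision head counts up to polynomials in the invariant and in $n$.

### 3.2 Limitations

The results are asymptotic. The constants $\gamma$ and $\eta$ are small and have not been optimized, and the proofs have not been machine-checked.

Definition 1 measures the fixed-point accuracy of the score. We make no claim about floating-point implementations, about the bit length of logits under exact arithmetic, or about models with feed-forward blocks or several layers.

We do not prove a superlinear lower bound on $H^\ast$ itself for an explicit function. We also do not know whether the quasi-polynomial gap in the last row of Corollary 1 can be made exponential.

## 4 Broader Impact

These results bear on how head counts are used in interpretability. An exact construction with few heads does not show that a trained model's additional heads are redundant. A claim of that kind should also report the construction's margin.

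## Appendix A. Relation to Earlier Work

**Large coordinates and large weights.** Point configurations and dot-product representations can require exponentially many bits in a fixed dimension [7, 8]. Polynomial threshold functions can require very large weights under a degree bound [9, 10]. Neither kind of result gives Theorem 1. The competing model there has polynomially many affine forms, and $f_m$, like every two-head function, has a quadratic sign representation with polynomially many bits. The proof must use low degree and few forms together.

**Borrowed ideas.** Forcing magnitudes to grow level by level is Beigel's idea [9]. Step 2 of Appendix B.2 is a quantitative version of the principle that locally linearly dependent operators have a low-rank combination [11]. Lemma 5 uses the standard rational approximation of Cauchy matrices [12]. Lemma 6 adapts outlier removal [13]. Lemma 7 is a variant of the low-discrepancy construction of [14], and the use of tensor-product spectral bounds follows [15].

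**Cited facts.** We use the following results.

- **(F1)** A linear threshold function of $M\ge2$ bits has integer weights and threshold of $O(M\log M)$ bits [6].
- **(F2)** If $r\ge d$, then $r$ real polynomials of degree at most $D$ in $d$ variables attain at most $(11Dr/d)^d$ sign patterns in $\{\pm1\}^r$ [16].
- **(F3)** Averaging a polynomial over the Boolean points of weight $j$ gives a polynomial in $j$ of no larger degree. If $b_1\le g(j)\le b_2$ for $j=0,\dots,k$, and $|g'|\ge a>0$ somewhere on $[0,k]$, then $\deg g\ge\sqrt{ak/(a+b_2-b_1)}$. See [17] for both statements.
- **(F4)** If the reals $\theta_i$ are $\delta$-separated modulo $1$, then $\sum_i|\sum_{v=1}^Bc_v\exp(2\pi\mathrm i v\theta_i)|^2\le(B+\delta^{-1})\sum_v|c_v|^2$ [18].

We also use a consequence of Cramer's rule. If a basis of the span of a finite set of vectors is chosen from that set with maximum volume, then every vector in the set has coordinates in $[-1,1]$. The same holds for barycentric coordinates in a maximum-volume simplex.

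## Appendix B. Proofs of the Main Results

Notation is local to each subsection, and $\log$ has base two.

### B.1 Limits on a Separation

**Lemma 1 (Products).** *Let $P$ be a sum of $M$ products of $T$ affine forms with integer coefficients of absolute value at most $2^b$, where $b\ge1$. The function $[P>0]$ has a representation with $MT2^T$ heads and precision $O(T^2(b+\log(nMT)))$.*

*Proof.* Put $L_0=(T2^b+1)(1+|\mathbf x|)$. For each product,

$$
T!\prod_{i=1}^TL_i=\sum_{I\subseteq[T]}(-1)^{T-|I|}y_I^T,\qquad y_I=L_0+\sum_{i\in I}L_i .
$$

Each $y=y_I$ has positive slopes and takes values in $[1,R]$, where $R=O(nT2^b)$. The expression

$$
\frac{y^T}{\prod_{i=1}^T(1+i\varepsilon y)}=\frac1{T!\,\varepsilon^T}\sum_{i=0}^T\frac{(-1)^i\binom Ti}{1+i\varepsilon y}
$$

is a constant plus $T$ realizable atoms. It differs from $y^T$ by at most $T^2\varepsilon R^{T+1}$.

Taking $1/\varepsilon=4M2^TT^2R^{T+1}$ gives an approximation $\widetilde P$ within $1/4$ of the integer $P$. The score $4\widetilde P-2$ has the required properties. ∎

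*Proof of Proposition 1.* A one-head function is a linear threshold function, as clearing the denominator shows. By (F1) it is $[L>0]$, where $L$ has integer coefficients of $O(n\log n)$ bits. Use the atom $(n+1)(2L-1)/(1+|\mathbf x|)$.

For $H$ heads, clearing denominators gives a sign representation with at most $(n+1)^H$ multilinear monomials of degree at most $H$. Apply (F1) with these monomials as variables, and then Lemma 1. ∎

### B.2 Two Heads Against Polynomially Many

Throughout, $m$ is sufficiently large, $d=2m$ and $r=m^2$. We need three lemmas.

**Lemma 2 (Rounding).** *Suppose $f$ has an $H$-head representation of precision $p$. Then some expression (1), with positive denominators, is positive on $f^{-1}(1)$ and negative on $f^{-1}(0)$, and all its $N_h,D_h$ have integer coefficients of $O(n(p+\log(nH)))$ bits.*

*Proof.* Consider one atom. Put $y_0=1$, choose $y_i\in\{x_i,1-x_i\}$, and rescale so that

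$$
N=\sum_{i=0}^nA_iy_i,\qquad D=\sum_{i=0}^nC_iy_i,\qquad C_0=1,\quad C_i\ge0 .
$$

Let $\rho_i=\max(1,C_i)$. Evaluating at inputs where at most one of $y_1,\dots,y_n$ equals one gives $|A_i|\le2^{p+2}\rho_i$.

Let $G$ be a large integer. Sort the $\rho_i$ increasingly, and cut the list into runs wherever a consecutive ratio exceeds $G$. Leave the first run unchanged. Rescale the pairs $(A_i,C_i)$ of each later run by a common factor, so that the ratio at every cut becomes $G$. All coefficients now have absolute value at most $2^{p+2}G^n$.

Fix an input and consider the last run containing an index with $y_i=1$. If it is the first run, the atom's value is unchanged. Otherwise let $N',D'$ be this run's contributions to $N,D$, so that $|N'|\le2^{p+2}D'$. Earlier runs contribute at most $(n+1)D'/G$ to $D$, and at most $2^{p+2}$ times that to $|N|$. This holds before and after rescaling, and $N'/D'$ is unchanged. The atom therefore changes by $O(n2^p/G)$.

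Round all coefficients to multiples of $1/G$. Since $D\ge1$, this causes another error of $O(n2^p/G)$. A suitable $G=O(nH2^p)$ makes the total error over all heads less than $1$. Finally, multiply numerators and denominators by $G$. ∎

Call $e\in E$ *low* if $e\le m^3$, and *interior* if $m^3<e\le2^{12m-1}$. Note that $E$ contains the integers $1,\dots,m^{12}$.

**Lemma 3 (Progressions).** *We have $|E|=O(m^{25})$. For every interior $e$ there is $\Delta=\Delta_e$ such that*

$$
\frac1{16r}\le\frac\Delta e\le\frac1{4r},\qquad k\Delta\in E\ \ (1\le k\le r),\qquad e+k\Delta\in E\ \ (|k|\le r).
$$

*Proof.* Put $R=m^{12}$. Multiplication by the unit $1+\sqrt2$ preserves $|e\bar e|$. One of $O(m)$ powers of this unit moves any $e\in E$ into $[R,3R]$, and its conjugate then lies in $[-R,R]$. The lattice $\{(z,\bar z):z\in\mathbb Z[\sqrt2]\}$ has $O(R^2)$ points in that box. This proves the count.

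Normalize an interior $e$ in this way. Choose a sign $\varsigma$ with $\varsigma\bar e=\nu R^2/e$ and $0\le\nu\le1$. Every point of the plane is within $O(1)$ of the lattice, so there is $\Delta\in\mathbb Z[\sqrt2]$ with

$$
\Delta=\delta_1e,\qquad \varsigma\bar\Delta=-\delta_2R^2/e,\qquad \delta_1,\delta_2=\frac1{8r}+O(1/R).
$$

For integers $|k|\le r$,

$$
\frac{\varsigma(e+k\Delta)(\bar e+k\bar\Delta)}{R^2}=(1+k\delta_1)(\nu-k\delta_2)\le1+k(\delta_1-\delta_2)-k^2\delta_1\delta_2\le1,
$$

because $|\delta_1-\delta_2|=O(m^{-12})\le\delta_1\delta_2$. The left side also exceeds $-1$, and $k^2|\Delta\bar\Delta|\le R^2$.

Undo the normalization. All the required numbers lie between $e/(16r)\ge1$ and $5e/4\le2^{12m}$. ∎

**Lemma 4 (Growth near a sumset).** *Let $A_1,\dots,A_{dm}\subset\mathbb R^d$ be finite and nonempty, and let $\Omega$ be a translate of their sum. Suppose $u\in\operatorname{conv}(A_l-A_l)$ for every $l$. If $F$ is a polynomial of degree at most $m$, then for all $z\in\Omega$ and $K\ge1$,*

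$$
|F(z+Ku)|\le3(6dmK)^m\max_\Omega|F| .
$$

*Proof.* Assume $u\ne0$. Translate so that $z=0$, $\Omega=\sum_lA_l$ and every $A_l$ contains $0$. Put $X=\max_\Omega|F|$.

Choose a maximum-volume basis $S_1$ from $\bigcup_lA_l$, and discard at most $d$ sets $A_l$ that supply its members. Repeat on the remaining sets to obtain $S_2,\dots,S_m$. These bases have three properties:

- For $j>i$, each member of $S_j$ has coordinates in $[-1,1]$ in the basis $S_i$.
- The vector $u$ has coordinates in $[-2,2]$ in each $S_i$.
- If $v_j\in S_j$ for each $j$, then every subset sum of the $v_j$ lies in $\Omega$.

Let $M_k$ be the maximum of $|D^kF(0)[v_{m-k+1},\dots,v_m]|$ over such choices. The mixed finite difference of $F$ at $0$ in these $k$ directions has absolute value at most $2^kX$. It equals

$$
\sum_{l=0}^{m-k}\frac1{l!}\int_{[0,1]^k}D^{k+l}F(0)\bigl[\underbrace{y,\dots,y}_{l},v_{m-k+1},\dots,v_m\bigr]\,ds,\qquad y=\sum_{j>m-k}s_jv_j .
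$$

Expand the $l$ copies of $y$ in the bases $S_{m-k-l+1},\dots,S_{m-k}$. Each expansion has $\ell^1$-norm at most $dm$, so

$$
M_k\le2^kX+\sum_{l=1}^{m-k}(dm)^lM_{k+l}.
$$

Downward induction gives $M_k\le2^m(3dm)^{m-k}X$. Expanding $u$ in the same way yields

$$
|F(Ku)|\le\sum_{k=0}^m\frac{(2dK)^kM_k}{k!}\le3(6dmK)^mX.\qquad∎
$$

**Lower bound in Theorem 1.** Suppose $f_m$ has a representation with at most $m$ heads and precision at most $2^m$. Apply Lemma 2 and clear denominators. We obtain:

- an affine map $\Lambda:\mathbb R^n\to\mathbb R^d$ with integer coefficients of absolute value at most $2^{4^m}$;
- a real polynomial $F$ of degree at most $m$ such that $F\circ\Lambda$ is positive on $f_m^{-1}(1)$ and negative on $f_m^{-1}(0)$.

Each input position has a *column* in $\mathbb Z^d$, namely its coefficient vector in $\Lambda$. We derive a contradiction in six steps.

**Step 1: Reserve simplices.** Put $L=dm$. In each block of $\mathbf b$ and $\mathbf c$, successively remove $L$ sets of at most $d+1$ positions. Choose each set so that its columns form a maximum-volume simplex in the affine hull of the columns not yet removed. Call the remaining positions *ordinary*.

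For each of the $L$ simplices in a block, the difference of two ordinary columns of that block is a combination of at most $d$ edges of the simplex, with coefficients in $[-2,2]$.

For each $e$, fix an ordinary column $\mathbf s_e$ of block $\mathbf b_e$ and an ordinary column $\mathbf t_e$ of block $\mathbf c_e$.

**Step 2: Choose the first numeral.** For $\alpha\in\{0,1\}^E$ and $\kappa\in E$, define

$$
\mathbf v_\kappa=\mathbf s_\kappa+\sum_{\rho\in E}\alpha_\rho\,\mathbf t_{\rho+\kappa}.
$$

For interior $e$ and $\xi\in\mathbb R^d$, let $T_e(\xi)$ be the $r\times r$ matrix whose $(j,i)$ entry is $\xi\cdot\mathbf t_{e+(j-i)\Delta_e}$. Write $\|\cdot\|_\infty$ for the maximum absolute row sum. We claim that some $\alpha$ has the following property:

> **(∗)** If $|\xi\cdot\mathbf v_\kappa|\le1$ for all $\kappa\in E$, then no interior $e$ has $T_e(\xi)$ invertible with $\|T_e(\xi)^{-1}\|_\infty<1/2$.

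Choose $\alpha$ uniformly. Fix an interior $e$, and condition on all coordinates except $\alpha'=(\alpha_{e-i\Delta_e})_{i=1}^r$. Then

$$
(\xi\cdot\mathbf v_{j\Delta_e})_{j=1}^r=T\alpha'+\beta,
$$

where $T=T_e(\xi)$ and $\beta=\beta(\xi)$ are linear in $\xi$ and do not depend on $\alpha'$.

If $\xi$ violates (∗) at $e$, then $\|\alpha'+T^{-1}\beta\|_\infty<1/2$. Hence $\alpha'$ is determined by the signs of the $r$ nonzero numbers

$$
(\det T)^2\bigl((T^{-1}\beta)_i+\tfrac12\bigr).
$$

These are polynomials in $\xi$ of degree at most $2r$. By (F2), only $2^{O(m\log m)}$ of the $2^{m^2}$ values of $\alpha'$ admit such a $\xi$. A union bound over $e$ proves the claim.

Fix such an $\alpha$. Give $\mathbf a$ the digits $\alpha_\rho$ on $E$ and zero elsewhere.

**Step 3: Build a family of inputs.** For each $l\le L$, form a group of positions that offers the following independent choices.

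1. In every block of $\mathbf b$ and $\mathbf c$, set exactly one position of the $l$-th simplex to one.
2. For each $\kappa\in E$, set the following ordinary positions all to one or all to zero: one position of $\mathbf b_\kappa$, and one position of $\mathbf c_{\rho+\kappa}$ for each $\rho$ with $\alpha_\rho=1$.
3. For each low $e$, set one ordinary position of $\mathbf c_e$ freely.

Use distinct positions throughout. For each integer $m^3<k\le m^{12}$, reserve another $18m^2$ ordinary positions of $\mathbf c_k$, half set to zero and half to one. Call these *test bits*.

Fewer than $Q/2$ positions of any block have been used. Fix the others so that all digits of $\mathbf b$ and $\mathbf c$ vanish when the positions in choices 2 and 3 are zero.

Choice 1 changes no digit. Choice 2 adds $\omega(\kappa)$ to $\operatorname{val}(\mathbf b)$ and $\operatorname{val}(\mathbf a)\omega(\kappa)$ to $\operatorname{val}(\mathbf c)$. So only choice 3 and the test bits affect

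$$
P=\operatorname{val}(\mathbf a)\operatorname{val}(\mathbf b)-\operatorname{val}(\mathbf c).
$$

With the test bits held at their initial values, $\Lambda$ maps this family onto a translate $\Omega$ of $A_1+\dots+A_L$, where $A_l$ is the set of contributions of group $l$.

Let $\mathcal B$ be the symmetric convex hull of:

- the differences of ordinary columns within a block;
- the vectors $\mathbf v_\kappa$;
- the vectors $\mathbf t_e$ with $e$ low.

By Step 1, each difference lies in $2d\operatorname{conv}(A_l-A_l)$. Each other generator is a member of $A_l-A_l$ plus at most $|E|+1$ differences. Thus

$$
\mathcal B\subseteq n\operatorname{conv}(A_l-A_l)\quad\text{for every }l.\tag{3}
$$

**Step 4: Find a separating functional.** For integers $m^3\le k\le m^{12}$, let $X_k$ be the maximum of $|F\circ\Lambda|$ over the family when the test bits in blocks up to $k$ may also vary. Thus $X_{m^3}=\max_\Omega|F|>0$.

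Let $k<m^{12}$. On the inputs defining $X_k$, we have $|P|\le n2^{-q/2}\omega(k+1)<\omega(k+1)$. Flipping any nonempty set of the zero test bits of $\mathbf c_{k+1}$ therefore makes $P$ negative. Flipping any nonempty set of its one test bits makes $P$ positive.

Start at a maximizer for $X_k$, and average over flips of $j$ bits of the kind that reverses its label. Up to sign, this gives a polynomial $g$ of degree at most $m$ with

$$
g(0)=X_k,\qquad -X_{k+1}\le g(j)\le0\quad(1\le j\le9m^2).
$$

If $X_{k+1}\le2X_k$, then (F3) gives $\deg g\ge3m/2$, which is impossible. Hence

$$
X_{m^{12}}\ge2^{m^{12}-m^3}\max_\Omega|F|.\tag{4}
$$

Put $K=2^{m^{10}}$. Suppose $\mathbf t_k\in K\mathcal B$ for all integers $m^3<k\le m^{12}$. Then any change of test bits moves $\Lambda\mathbf x$ by a vector in $2Kn\mathcal B$. Lemma 4 and (3) give

$$
X_{m^{12}}\le2^{m^{11}+O(m\log m)}\max_\Omega|F|,
$$

contrary to (4). So some such $\mathbf t_k$ lies outside $K\mathcal B$.

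By separation, there is $\xi$ with $|\xi\cdot z|\le1$ on $\mathcal B$ and $|\xi\cdot\mathbf t_k|\ge K$. This $\xi$ satisfies the hypothesis of (∗). Writing $t_e=\xi\cdot\mathbf t_e$, we have

$$
|t_e|\le1\ \text{ for all low }e,\qquad |t_k|\ge2^{m^{10}}\ \text{ for some integer }k\le m^{12}.\tag{5}
$$

**Step 5: A maximum principle.** For $m^{12}\le Y\le2^{12m}$, let $e$ attain

$$
\sigma=\max_{e'\in E,\ e'\le Y}\frac{\log|t_{e'}|}{\sqrt{e'}} .
$$

By (5), $\sigma\ge m^4$ and $e>m^3$. In particular, $h:=\log|t_e|=\sigma\sqrt e\ge m^5$. We claim that $e>Y/2$.

Otherwise $e$ is interior. Put $\delta=\Delta_e/e$. For $|k|<r$, the point $e+k\Delta_e$ lies in $E$ and is at most $Y$. Since $\sqrt{1+y}\le1+y/2-y^2/16$ for $|y|\le1/2$,

$$
\log|t_{e+k\Delta_e}|\le h\sqrt{1+k\delta}\le h+\frac{kh\delta}2-\frac{k^2h\delta^2}{16}\le h+\frac{kh\delta}2-3|k| .
$$

The last step uses $h\ge m^5$ and $\delta\ge1/(16m^2)$.

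Let $J=\operatorname{diag}(2^{jh\delta/2})_{j=1}^r$. Then $J^{-1}T_e(\xi)J=t_e(I+Z)$, where $Z$ has zero diagonal and $|Z_{ji}|\le8^{-|j-i|}$. Thus $\|Z\|_\infty\le2/7$. The matrix $T_e(\xi)$ is therefore invertible, and

$$
\|T_e(\xi)^{-1}\|_\infty\le2\cdot2^{rh\delta/2}\,2^{-h}\le2^{1-7h/8}<\tfrac12 .
$$

This contradicts (∗) and proves the claim.

**Step 6: Count dimensions.** Take $Y=8^i$ with $2m\le i\le4m$, and let $e,h$ be as in Step 5. Every $e'\in E$ with $e'\le Y/8$ satisfies $e'<e/4$, so $|t_{e'}|\le2^{h/2}$. Also $h\ge\sqrt e\ge2^{3m-1}$.

Suppose $\mathbf t_e$ lies in the span of these $\mathbf t_{e'}$. The columns are integral, so Cramer's rule expresses it through at most $d$ of them with coefficients of absolute value at most $d!\,2^{d4^m}$. Applying $\xi$ gives

$$
2^{h/2}\le d\cdot d!\,2^{d4^m},
$$

which is false for large $m$.

Hence $\operatorname{span}\{\mathbf t_{e'}:e'\in E,\ e'\le8^i\}$ grows strictly at each of the $2m+1$ values of $i$. This is impossible in $\mathbb R^{2m}$, and the lower bound follows.

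**Two heads suffice.** Write $A,B,C$ for the values of the three numerals, and put $B_0=B-\min B$. This is a linear form with nonnegative slopes. For a suitable affine form $N$,

$$
2(AB-C)-1=2A(1+B_0)+N .
$$

The left side never vanishes and is positive exactly when $f_m=1$. So the score

$$
\frac{2A}{1+\varepsilon|\mathbf x|}+\frac{N}{1+B_0+\varepsilon|\mathbf x|}
$$

has the correct strict signs at $\varepsilon=0$, and hence for small $\varepsilon>0$. Its denominators then have strictly positive slopes, so $H^\ast(f_m)\le2$. Proposition 1 and the lower bound exclude $H^\ast(f_m)\le1$. This proves Theorem 1. ∎

### B.3 Superpolynomial Savings in Heads

Part 1 of Theorem 2 is Lemma 1 with $M=w$, $T=2t+2$ and $b=2^w$. For part 2, we first pass from scores to matrices.

**Lemma 5 (Low rank).** *Let $n$ be large, and split the input bits into a row part and a column part. If $f$ has a representation with $1\le H\le2^n$ heads and precision $p$, then some matrix $G$ is positive on $f^{-1}(1)$, negative on $f^{-1}(0)$, and satisfies*

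$$
\operatorname{rank}G\le pHn^3,\qquad1\le|G|\le2^{pHn^3}\ \text{ entrywise}.
$$

*Proof.* Write a denominator as $U+V$, where $U>0$ depends on the row and $V\ge0$ on the column. After complementing variables, $U$ is a sum of at most $n+1$ nonnegative terms, each equal to zero or to a fixed number. It is within a factor $n+1$ of its largest term. So there is a list of $O(n\log n)$ positive numbers such that every value of $U$ is within a factor two of one of them.

Repeat each number $h=\lceil p+\log H+1\rceil$ times to obtain $\tau_1,\dots,\tau_L$. Set

$$
\Pi_j=\prod_{l\le j}\frac{(U-\tau_l)(V-\tau_l)}{(U+\tau_l)(V+\tau_l)} .
$$

Then $|\Pi_L|\le3^{-h}$, and telescoping gives

$$
\frac{1-\Pi_L}{U+V}=\sum_{l=1}^L\frac{2\tau_l\,\Pi_{l-1}}{(U+\tau_l)(V+\tau_l)} .
$$

Each summand has rank at most one, and an affine numerator has rank at most two. So the atom is within $2^p3^{-h}\le1/(2H)$ of a matrix of rank at most $2L=O(pn^2\log n)$. Make this replacement in every atom and double the score. ∎

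**Lemma 6 (Outlier removal).** *Let $G$ have rank $r$ and satisfy $1\le|G|\le2^b$. Let $\mathcal P_i$ be finitely many partitions of its rows, and let $1\le K_i\le K$. One can delete at most a fraction $2r\ln(2Kr4^b)\sum_iK_i^{-1}$ of the rows so that the remaining set $A$ satisfies*

$$
G(x,y)^2\le\frac{K_i}{|C|}\sum_{x'\in A\cap C}G(x',y)^2
$$

*for all $i$, all $C\in\mathcal P_i$, all $x\in A\cap C$ and all columns $y$.*

*Proof.* A maximum-volume basis of rows gives $G(x,y)=u_x\cdot v_y$ in $\mathbb R^r$, with $\|u_x\|_\infty\le1$ and $\|v_y\|_\infty\le2^b$. Start with all rows in $A$. Put $\delta=1/(Kr4^b)$ and

$$
\Sigma_C=\delta I+\frac1{|C|}\sum_{x\in A\cap C}u_xu_x^\top .
$$

While some $x\in A\cap C$ with $C\in\mathcal P_i$ has $u_x^\top\Sigma_C^{-1}u_x>K_i/2$, delete $x$ and charge it to $(i,C)$. This multiplies $\det\Sigma_C$ by at most $\exp(-K_i/(2|C|))$. The determinant never increases and stays in $[\delta^r,(1+\delta)^r]$. So $(i,C)$ is charged at most $2|C|r\ln(2/\delta)/K_i$ times.

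At termination, Cauchy–Schwarz gives $G(x,y)^2\le\frac{K_i}2v_y^\top\Sigma_Cv_y$. The term $\delta I$ contributes at most $1/2\le G(x,y)^2/2$ to the right side. Rearranging proves the lemma. ∎

We view a matrix $\psi$ as an operator between $L^2$ spaces with uniform probability measures, and write $\|\psi\|$ for its norm. This norm is multiplicative under tensor products. The density of a distribution with uniform marginals has norm one. Bounding the trace norm by the Hilbert–Schmidt norm gives

$$
|\mathbb E[M\psi]|\le\sqrt{\operatorname{rank}M}\cdot\max|M|\cdot\|\psi\|,\tag{6}
$$

where $M\psi$ is the entrywise product.

**Lemma 7 (Indistinguishable signs).** *Let $W\ge10$ and $Z\ge1$ be integers, and put $B=W^2$. Choose $u,v\in[B]$, $\alpha\in\mathbb Z_Z$ and $\zeta\in[W]$ independently and uniformly, and set $\beta=uv+\alpha\mp\zeta\bmod Z$. Let $\mu_\pm$ be the density of $((u,\alpha),(v,\beta))$. Both distributions have uniform marginals, and $\|\mu_+-\mu_-\|\le4/\sqrt W$.*

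*Proof.* The marginals are uniform by construction. Fourier expansion in $\alpha$ and $\beta$ splits $\mu_+-\mu_-$ into orthogonal blocks

$$
\lambda_\theta\,[\exp(2\pi\mathrm i\theta uv)]_{u,v},\qquad|\theta|\le\tfrac12,\qquad|\lambda_\theta|=2\,|\mathbb E\sin(2\pi\theta\zeta)| .
$$

If $|\theta|<1/B$, the block has norm at most $4\pi|\theta|W\le4/\sqrt W$.

Otherwise, summing a geometric series gives $|\lambda_\theta|^2\le2/(W|\theta|)$. Split the range of $u$ into at most $3B|\theta|$ intervals of length at most $\lfloor1/|\theta|\rfloor$. Within each interval the numbers $\theta u$ are $|\theta|$-separated modulo one. By (F4), the bracketed matrix has squared norm at most $3B|\theta|\cdot2B/B^2=6|\theta|$. So the block has norm at most $\sqrt{12/W}$. ∎

**Lower bound in Theorem 2.** Let $s=\lceil\eta w\rceil$ for a sufficiently small absolute constant $\eta$. Suppose $pH_p(g_{t,\ell})n^3<2^{\eta w}$. Lemma 5 gives a matrix $G$ with the signs of $g_{t,\ell}$ and

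$$
\operatorname{rank}G\le2^s,\qquad1\le|G|\le2^{2^s}.\tag{7}
$$

**Step 1: Restrict to a submatrix.** Put

$$
k=100s,\qquad\kappa=2^{1400},\qquad W=2^{28k},\qquad B=W^2,\qquad Z=B^3 .
$$

A row and a column each consist of $k$ *cells*. Each cell holds a *switch* and a *register*.

- In a row, the switch is a point of $\mathbb F_\kappa^2$ and the register is $(a,u,\alpha)$.
- In a column, the switch is a nonvertical line in $\mathbb F_\kappa^2$ and the register is $(b,v,\beta)$.

Here $u,v\in[B]$ and $a,b,\alpha,\beta\in\{0,\dots,Z-1\}$. For a row–column pair, cell $j$ is *off* if its point lies on its line, and *on* otherwise. Its *level* is $a_j-b_j$ and its *value* is $z_j=u_jv_j+\alpha_j-\beta_j$. Consider

$$
\sum_{j\text{ on}}z_j\,Z^{2(a_j+Z-b_j)}.\tag{8}
$$

Expanding the indicator of being on over the $\kappa^2$ points writes (8) as an inner product of length $3\kappa^2k$. Its entries have mantissas and binary exponents of $O(k)$ bits. For small enough $\eta$, these vectors can be encoded by words (2) and padded with zeros. So we may take $G$ to be indexed by these rows and columns, and to be positive exactly when (8) is.

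Since $|z_j|\le2Z$, the cells that are on at the highest level determine the sign of (8) whenever their values have a nonzero sum.

**Step 2: Remove outliers.** Apply Lemma 6 to the rows, and separately to the columns, with two kinds of partitions:

- For each $J\subseteq[k]$ with $|J|\ge k-s$, vary the registers in $J$ and fix everything else. There are at most $2^{9s}$ such partitions. Use $K_1=2^{12s}$.
- For each $T\subseteq[k]$, vary the switches in $T$ and fix everything else. Use $K_2=2^{2k}$.

By (7), the factor $2r\ln(2Kr4^b)$ is at most $2^{3s-3}$. So at most a quarter of the rows and a quarter of the columns are deleted. Replace them by zeros and call the resulting matrix $\Gamma$. Its rank is at most $2^s$, and its entrywise square has rank at most $2^{2s}$.

Applying the lemma on both sides gives, for every pair $(x,y)$,

$$
\Gamma(x,y)^2\le K_i^2\,\mathbb E\,\Gamma(x',y')^2,\tag{9}
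$$

where $(x',y')$ resamples the chosen registers ($i=1$) or switches ($i=2$) independently and uniformly.

Let $Y_h$ be the maximum of $|\Gamma|$ over pairs in which every cell that is on has level at most $h$. Let $X_h$ be the same maximum with at most $s$ cells on.

We have $Y_0\ge1$. Indeed, a uniformly random pair conditioned on $a_j=b_j$ for all $j$ has uniform marginals, so it survives with probability at least $1/2$. We will prove that

$$
Y_{h+1}\ge2^kY_h\qquad(0\le h<2^s),\tag{10}
$$

which contradicts (7).

**Step 3: Turn most cells off.** Take a maximizer for $Y_h$, and let $T$ be the set of cells that are on. Resample their switches. On the resulting rectangle $|\Gamma|\le Y_h$, while (9) gives $\mathbb E\Gamma^2\ge2^{-4k}Y_h^2$.

Let $\iota$ be the density of a uniformly random incident point–line pair. Two distinct points lie on exactly one nonvertical line if their first coordinates differ, and on none otherwise. It follows that $\|1-\iota\|=\kappa^{-1/2}$. Expanding $1=(1-\iota)+\iota$ in each cell gives

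$$
\mathbb E\Gamma^2=\sum_{I\subseteq T}\mathbb E\Bigl[\Gamma^2\prod_{j\in I}(1-\iota_j)\prod_{j\in T\setminus I}\iota_j\Bigr].
$$

By (6), the terms with $|I|>s$ total at most $2^{k+s}\kappa^{-s/2}Y_h^2\le2^{-5k}Y_h^2$. Each of the at most $2^{9s}$ other terms is supported on pairs with at most $s$ cells on. It is therefore at most $2^sX_h^2$, since $\mathbb E|1-\iota|\le2$. Hence

$$
X_h^2\ge2^{-5k}Y_h^2>0.\tag{11}
$$

**Step 4: Move many cells to the next level.** Define distributions $\nu_\pm$ on a pair of registers. Choose $a$ uniformly, set $b=a-h-1\bmod Z$, and independently draw the other entries from $\mu_\pm$. Both distributions have uniform marginals, and the level is always at most $h+1$. Unless a reduction modulo $Z$ occurs, the level is $h+1$ and the value has strict sign $\pm$. A reduction occurs with probability at most $(2^s+B^2+W)/Z\le2^{-14k}$.

Take a maximizer for $X_h$, and let $J$ be its set of cells that are off, so $|J|\ge99s$. Changing the registers in $J$ keeps $|\Gamma|\le X_h$. For $T\subseteq J$, let $P_T$ be the mean of $\Gamma^2$ when the registers in $T$ are drawn from $\nu_+$ and those in $J\setminus T$ uniformly, all independently. Identifying $\nu_+$ with its density, put

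$$
P(\theta)=\sum_{T\subseteq J}\theta^{|T|}(1-\theta)^{|J|-|T|}P_T=\mathbb E\Bigl[\Gamma^2\prod_{j\in J}\bigl(1+\theta(\nu_{+,j}-1)\bigr)\Bigr].
$$

For $|\theta|\le1$, each factor fixes constants and is a contraction on functions of mean zero. So (6) gives $|P(\theta)|\le2^sX_h^2$. By (9), $P(0)\ge2^{-24s}X_h^2$.

We claim that some $T$ with $|T|>s$ satisfies

$$
P_T\ge2^{-2k}X_h^2.\tag{12}
$$

Otherwise, the terms with $|T|>s$ contribute at most $(3/4)^kX_h^2$ in absolute value on $[-1,0]$. The remaining terms sum to $(1-\theta)^{|J|-s}g(\theta)$, where $\deg g\le s$ and $g(0)=P(0)$. Thus $|g|\le2^{s+1}(2/3)^{98s}X_h^2$ on $[-1,-\frac12]$. Chebyshev's extremal inequality then gives

$$
P(0)\le6^s\,2^{s+1}(2/3)^{98s}X_h^2<2^{-24s}X_h^2,
$$

a contradiction.

**Step 5: Turn those cells on.** Fix $T$ as in (12). Let $\mathbb E_\pm$ denote expectation under the distribution defining $P_T$, with $\nu_\pm$ in place of $\nu_+$ and with the switches in $T$ also resampled. By (9), (11) and (12),

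$$
\mathbb E_+\Gamma^2\ge2^{-6k}X_h^2\ge2^{-11k}Y_h^2.\tag{13}
$$

Under both distributions $|\Gamma|\le Y_{h+1}$. The sum (8) has strict sign $\pm$ unless every cell of $T$ is off or some reduction modulo $Z$ occurs. These events have total probability at most $(k+1)2^{-14k}$. Therefore

$$
\mathbb E_+|\Gamma|\le\mathbb E_+\Gamma-\mathbb E_-\Gamma+4(k+1)2^{-14k}Y_{h+1}.
$$

Condition on everything except the entries $u,\alpha,v,\beta$ of the cells in $T$. The conditioned variables have the same law under both distributions, and $|\Gamma|\le Y_{h+1}$ on the whole remaining rectangle. Telescoping and Lemma 7 give $\|\mu_+^{\otimes T}-\mu_-^{\otimes T}\|\le4k2^{-14k}$. So (6) yields

$$
|\mathbb E_+\Gamma-\mathbb E_-\Gamma|\le2^{s/2}\cdot4k2^{-14k}\,Y_{h+1}.
$$

It follows that

$$
\mathbb E_+\Gamma^2\le Y_{h+1}\,\mathbb E_+|\Gamma|\le2^{-13k}Y_{h+1}^2 .
$$

Comparing this with (13) proves (10) and completes the proof of Theorem 2. ∎
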